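\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\subjectto}{subject~to}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\mean}{mean}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
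\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Global optimality from Gabay duality:\\
splitting methods under rank and cardinality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) solves a semidefinite
program by repeated projection onto the semidefinite cone. Keeping only $r$
eigenpairs in each projection saves time and memory, but it makes the iteration
nonconvex and discontinuous. We prove that the truncated method nevertheless
converges to a global minimizer from every starting point. It suffices that an
optimal dual matrix has nullity at most $r$ and that the penalty lies below an
explicit threshold, which we show to be sharp. Under strict complementarity, $r$
can therefore equal the rank of the solution. With one more eigenpair, a
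self--tuning penalty removes the threshold. If we assume only that the solutions
form a nonempty bounded set and have rank at most $r$, small penalties still
bring the iterates arbitrarily close to that set in the mean. The underlying
fact is that the Gabay dual operator of the rank constraint, although
nonmonotone, is monotone relative to a solution of the convex problem. This fact
also covers the nuclear norm, the LASSO and Tseng's alternating minimization
algorithm. Finally, we analyze primal backward--backward splitting for
$\ell_0$--regularized regression, a case left open by Calcan, De~Marchi and
Lindstrom. Its fixed points are global minimizers, and we find the sharp margin
that makes them attract every primal sequence.
\end{abstract}

\section{Introduction}

We study problems of the form
\begin{equation}\label{P}
\minimize_{(x,z)\in\H_x\times\H}\quad f(x)+h(z)\quad\subjectto\quad Ax-z=0,
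\end{equation}
where $\H_x$ and $\H$ are Euclidean spaces, $A$ is linear, $f$ is proper, lower
semicontinuous and convex, and the nonconvex function $h$ limits the rank or the
number of nonzero entries of $z$. In our main example, $\H$ is the space $\Sym^n$
of real symmetric matrices and $h$ is the indicator function of
\[
\K_r:=\{Z\in\Sym^n: Z\succeq0,\ \rank Z\le r\},\qquad 1\le r<n.
\]
Dropping the rank bound gives the convex relaxation
\begin{equation}\label{R}
\minimize_{x\in\H_x}\quad f(x)\quad\subjectto\quad Ax\succeq0,
\end{equation}
a class that contains every semidefinite program (SDP). ADMM for \eqref{P}
differs from ADMM for \eqref{R} in one respect: each projection retains only the
$r$ leading eigenpairs. We call it \emph{rank--$r$ ADMM}.

For convex problems, Gabay \cite{Gabay} identified ADMM with the
Douglas--Rachford method (DR) on the dual, and Tseng \cite{Tseng} identified the
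alternating minimization algorithm (AMA) with forward--backward splitting.
Calcan, De~Marchi and Lindstrom \cite{CDL} showed that these correspondences,
which they call \emph{Gabay duality}, need no convexity. They also derived
primal backward--backward splitting (PBBS) and tested it on $\ell_0$--regularized
regression, leaving its nonconvex analysis open. Their work raises the question
of what the nonmonotone dual iteration can be proved to compute. It can fail to
converge even in small examples \cite{CCDL}. Conditions for the global convergence
of DR under sparsity constraints were already asked for in \cite{HLN}.

The general theory of nonconvex ADMM and DR uses large penalties, that is, small
primal steps. It yields stationary points when one term is smooth
\cite{LP,TP,WYZ}, under prox--regularity and subtransversality \cite{LYCM}, or
with vanishing steps \cite{AS}. It does not yield global minimizers.

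Stronger conclusions are known for low--rank problems. The closest to ours are
those of Garber \cite{Garber} and Garber and Kaplan \cite{GK}. Under a
complementarity condition of the kind we use, they prove that gradient and
extragradient methods with truncated projections converge when started near a
solution, where truncation has no effect. Grussler and Giselsson \cite{GG} obtain
local results for rank--constrained splitting by a similar comparison with a
convex iteration. For arbitrary starting points, the splitting methods of
\cite{RGN,SGV} let the rank grow as needed. The method of \cite{GLS} forms convex
combinations of low--rank matrices and assumes curvature of the objective. The
Burer--Monteiro factorization \cite{BM} keeps the rank fixed. For smooth SDPs with
$m$ constraints and generic cost, it has no spurious second--order critical
points once $r$ exceeds about $\sqrt{2m}$ \cite{BVB}, but this bound is essentially
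necessary even when the solution has rank one \cite{WW}. Dual methods
\cite{DG,DYCTU} do converge globally with little storage, by means of auxiliary
SDPs on an eigenspace of the dual matrix.

\paragraph{Contributions}
We show that the plain truncated iteration needs none of these devices. Let
$(\bar Z,\bar S)$ be a complementary pair of optimal primal and dual matrices for
\eqref{R}. Let $\zeta_1\ge\dots\ge\zeta_p>0$ be the nonzero eigenvalues of
$\bar Z$, and let $0\le s_1\le\dots\le s_n$ be the eigenvalues of $\bar S$. For
$r\ge\nu:=\dim\ker\bar S$, define
\begin{equation}\label{threshold}
\bar\rho:=\min_{1\le j\le\min\{p,\,n-r\}}\
\frac{s_1+\dots+s_{r+j}}{\zeta_1+\dots+\zeta_j}\ \ge\ \frac{s_{r+1}}{\zeta_1}\ >\ 0,
\end{equation}
with $\bar\rho:=+\infty$ if $\bar Z=0$. Our main result,
Theorem~\ref{thm:main}, states that rank--$r$ ADMM converges to a global minimizer
\emph{from every starting point} for every penalty $\rho<\bar\rho$. It retains the
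ergodic $O(1/k)$ rate of convex ADMM \cite{HY}, and $\bar\rho$ cannot be increased
for any pair $(\bar Z,\bar S)$. Strict complementarity means that $\nu=p$, and it
holds for generic SDPs \cite{AHO}. In that case no iterate needs a larger rank
than the solution. Table~\ref{tab:prior} compares this with earlier guarantees.

Two further theorems weaken the hypotheses. Theorem~\ref{thm:mean} makes no
assumption on the dual problem, and Theorem~\ref{thm:adaptive} makes none on the
initial penalty. Theorem~\ref{thm:PBBS} and Proposition~\ref{prop:cycles} give a
sharp condition for the global convergence of PBBS with the $\ell_0$ penalty.
These results are listed in Table~\ref{tab:results}. All of them assume that the
subproblems are solved exactly, and all allow ties to be broken arbitrarily.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\textbf{Approach}&\textbf{Rank}&\textbf{Further requirement}\\
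\midrule
truncated (extra)gradient \cite{Garber,GK}&$r\ge\nu$&start near a solution\\
approximate splitting \cite{RGN,SGV}&grows as needed&control of the projection error\\
weak proximal oracles \cite{GLS}&grows by averaging&curvature\\
Burer--Monteiro \cite{BVB}&$r\gtrsim\sqrt{2m}$&smooth constraints, generic cost\\
dual methods \cite{DG,DYCTU}&$r\ge\nu$&auxiliary SDPs\\
rank--$r$ ADMM (Thm.~\ref{thm:main})&$r\ge\nu$&$\rho<\bar\rho$
\end{tabular}
\caption{Guarantees of optimality for low--rank methods.}
\label{tab:prior}
\end{table}

\begin{table}[htb]
\centering
\begin{tabular}{llll}
\textbf{Method}&\textbf{Hypothesis}&\textbf{Penalty}&\textbf{Conclusion}\\
\midrule
ADMM (Thm.~\ref{thm:main})&$r\ge\nu$&$\rho<\bar\rho$ (sharp)&convergence\\
ADMM (Thm.~\ref{thm:mean})&solutions bounded, of rank $\le r$&small&small mean error\\
ADMM (Thm.~\ref{thm:adaptive})&$r\ge\nu+1$&self--tuning&convergence\\
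PBBS (Thm.~\ref{thm:PBBS})&relative margin $>1/2$ (sharp)&given&convergence
\end{tabular}
\caption{Our results. Each holds from every starting point.}
\label{tab:results}
\end{table}

\paragraph{Outline}
Section~\ref{sec:background} fixes notation and records the facts we need about
ADMM and truncated projections. Section~\ref{sec:anchors} proves the basic
monotonicity inequality and applies it to AMA and ADMM. The self--tuning method is
the subject of section~\ref{sec:adaptive}, and PBBS is treated in
section~\ref{sec:PBBS}.

\section{Background and Preliminaries}\label{sec:background}

We write $\Gamma_0(\H)$ for the proper lower semicontinuous convex functions on
$\H$, $\partial$ for the convex subdifferential and $\iota_\Omega$ for the
indicator function of a set $\Omega$. Throughout, $f\in\Gamma_0(\H_x)$. Matrix
spaces carry the trace inner product, and $\|\cdot\|_{\op}$ is the spectral norm.
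Projectors are orthogonal. We use repeatedly that $\ip{X}{Y}\ge0$ for
$X,Y\succeq0$, with equality only if $XY=0$. A pair $(Z,S)$ is
\emph{complementary} if $Z,S\succeq0$ and $\ip{Z}{S}=0$.

\begin{definition}[Restriction and relaxation]
A proper function $h$ is a \emph{restriction} of $g\in\Gamma_0(\H)$ if
$h=g+\iota_\Omega$ for a closed set $\Omega$. The \emph{relaxation} of \eqref{P}
is obtained by replacing $h$ with $g$, and $p^\star$ denotes its optimal value. A
\emph{KKT triple} is a point $(\bar x,\bar z,\bar\lambda)$ with
\[
A\bar x=\bar z,\qquad -A^*\bar\lambda\in\partial f(\bar x),\qquad
\bar\lambda\in\partial g(\bar z).
\]
\end{definition}

A KKT triple satisfies $f(\bar x)+g(\bar z)=p^\star$. For $h=\iota_{\K_r}$ we take
$g=\iota_{\Sym^n_+}$ and write $z=Z$ and $\lambda=-S$. The last KKT condition then
says that $(\bar Z,\bar S)$ is complementary.

\begin{definition}[Level proximal subdifferential \cite{WangWang}]
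Let $h$ be proper and lower semicontinuous and let $\rho>0$. We write
$\lambda\in\partial^\rho h(z)$ if
\[
h(u)\ge h(z)+\ip{\lambda}{u-z}-\tfrac\rho2\|u-z\|^2\qquad\forall u\in\H.
\]
\end{definition}

Equivalently, $z$ minimizes $h+\frac\rho2\|\cdot-z-\rho^{-1}\lambda\|^2$. The graph
of $\partial^\rho h$ is closed by lower semicontinuity, and it shrinks as $\rho$
decreases. If $h$ is convex, then $\partial^\rho h=\partial h$.

An \emph{ADMM sequence} for \eqref{P} starts from an arbitrary $(z^0,\lambda^0)$
and satisfies
\begin{subequations}\label{ADMM}
\begin{align}
x^{k+1}&\in\argmin_x\ f(x)+\tfrac\rho2\|Ax-z^k+\rho^{-1}\lambda^k\|^2,\label{ADMMx}\\
z^{k+1}&\in\argmin_z\ h(z)+\tfrac\rho2\|Ax^{k+1}-z+\rho^{-1}\lambda^k\|^2,\label{ADMMz}\\
\lambda^{k+1}&=\lambda^k+\rho(Ax^{k+1}-z^{k+1}).\label{ADMMl}
\end{align}
\end{subequations}
The minimizers are global. Update \eqref{ADMMx} is solvable when $A$ is injective,
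for example, but we assume only that the sequence exists. With
$\mu^{k+1}:=\lambda^k+\rho(Ax^{k+1}-z^k)$, we have
\begin{equation}\label{inclusions}
-A^*\mu^k\in\partial f(x^k)\quad\text{and}\quad\lambda^k\in\partial^\rho h(z^k)
\qquad(k\ge1).
\end{equation}
In the language of \cite{CDL}, the Gabay dual operator of $\partial^\rho h$ is
$(\partial^\rho h)^{-1}$. The dual DR sequence is $(\lambda^k+\rho z^k)$, and its
shadows are $(\lambda^k)$ and $(\mu^k)$. The next lemma is the standard energy
identity for this sequence. Like the duality itself, it is purely algebraic.

\begin{lemma}\label{lem:energy}
Fix any $z',\lambda'\in\H$. Put $V_k:=\|\lambda^k-\lambda'\|^2+\rho^2\|z^k-z'\|^2$
and $e_k:=\|Ax^{k+1}-z^k\|$. Then
\begin{equation}\label{energy}
V_{k+1}+\rho^2e_k^2+2\rho\ip{\lambda^{k+1}-\lambda'}{z^{k+1}-z'}
+2\rho\ip{\lambda'-\mu^{k+1}}{Ax^{k+1}-z'}=V_k.
\end{equation}
\end{lemma}
\begin{proof}
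Let $a=Ax^{k+1}-z'$, $b=z^k-z'$ and $l=\lambda^k-\lambda'$. Then
$(\lambda^{k+1}-\lambda')+\rho(z^{k+1}-z')=l+\rho a$ and
$\mu^{k+1}-\lambda'=l+\rho(a-b)$. The left side of \eqref{energy} is therefore
\[
\|l+\rho a\|^2+\rho^2\|a-b\|^2-2\rho\ip{l+\rho(a-b)}{a}=\|l\|^2+\rho^2\|b\|^2.\qedhere
\]
\end{proof}

Let $\Pi_r$ be the set--valued projection onto $\K_r$. It is well known that
$Z\in\Pi_r(W)$ if and only if there is a spectral decomposition with
\begin{equation}\label{projection}
W=\sum_{i=1}^n w_iu_iu_i^\top,\qquad w_1\ge\dots\ge w_n,\qquad
Z=\sum_{i=1}^r(w_i)_+u_iu_i^\top .
\end{equation}
This follows from Fan's inequality \cite[Theorem~1.2.1]{BL}: $\|Z-W\|$ is at least
the distance between the ordered eigenvalue vectors, with equality exactly when
$Z$ and $W$ have a simultaneous ordered spectral decomposition. We isolate the
properties of \eqref{projection} that we need.

\begin{definition}[Admissible pair]
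A pair $(Z,S)\in\Sym^n\times\Sym^n$ is \emph{$\rho$--admissible} if there are
$t\ge0$ and a projector $P$ of rank $r$ such that
\begin{equation}\label{admissible}
\ip{Z}{S}=0,\qquad Z\succeq tP,\qquad S\succeq-\rho t(I-P).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:admissible}
\begin{enumerate}[label=(\roman*)]
\item\label{adm1} If $-S\in\partial^\rho\iota_{\K_r}(Z)$, then $(Z,S)$ is
$\rho$--admissible, with $t$ the $r$th largest eigenvalue of $Z$.
\item\label{adm2} Let $(Z,S)$ be $\rho$--admissible, let $Q$ be a projector of rank
at most $r$, and let $Y\succeq0$ satisfy $\ran Y\subseteq\ran Q$. Then
$\ip{S}{Y}\ge-\rho\|Y\|_{\op}\ip{Z}{I-Q}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{adm1} We have $Z\in\Pi_r(W)$ for $W=Z-\rho^{-1}S$. In \eqref{projection}, take
$P=\sum_{i\le r}u_iu_i^\top$ and $t=(w_r)_+$. The eigenvalue of $S=\rho(Z-W)$ at
$u_i$ is $\rho(-w_i)_+$ for $i\le r$, and it is $-\rho w_i\ge-\rho t$ for $i>r$.
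This gives \eqref{admissible}.

\ref{adm2} Since $\tr Q\le r=\tr P$, we have $\ip{I-P}{Q}\le\ip{P}{I-Q}$. Using
$Y\preceq\|Y\|_{\op}Q$ and \eqref{admissible},
\[
-\ip{S}{Y}\le\rho t\ip{I-P}{Y}\le\rho\|Y\|_{\op}\ip{tP}{I-Q}
\le\rho\|Y\|_{\op}\ip{Z}{I-Q}.\qedhere
\]
\end{proof}

Part~\ref{adm2} trades the directions that truncation misses against those it
wrongly keeps. Exchanges of this kind are familiar from the analysis of hard
thresholding \cite{JTK}.

\section{Monotonicity of the Gabay dual at a solution}\label{sec:anchors}

The operator $\partial^\rho\iota_{\K_r}$ is not monotone for any $\rho$. However,
\eqref{energy} compares the iterates with only one reference point. That
monotonicity relative to a solution can replace monotonicity is a known principle,
usually called a Minty condition; see \cite{EPLP} for DR. We use the following
version. It concerns only the graph, so it applies equally to $\partial^\rho h$
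and to its Gabay dual.

\begin{definition}[Anchor]\label{def:anchor}
Let $h$ be a restriction of $g$, let $\bar\lambda\in\partial g(\bar z)$, and put
$\pi(z,\lambda):=\ip{\lambda-\bar\lambda}{z-\bar z}$. We call
$(\bar z,\bar\lambda)$ an \emph{anchor} of $\partial^\rho h$ with modulus
$\eta\in(0,1]$ if the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For all $(z,\lambda)\in\gra\partial^\rho h$, we have
$\pi(z,\lambda)\ge\eta\big(g(z)-g(\bar z)-\ip{\bar\lambda}{z-\bar z}\big)$.
\item\label{A2} For each $(z',\lambda')\in\gra\partial^\rho h$ with
$\pi(z',\lambda')=0$, there is $L\ge0$ such that
$\ip{\lambda-\lambda'}{z-z'}\ge-L\pi(z,\lambda)$ for all
$(z,\lambda)\in\gra\partial^\rho h$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:products}
Condition \ref{A1} implies $\pi\ge0$ on the graph. If $h=g$, then every point of
$\gra\partial g$ is an anchor, with $\eta=1$ and $L=0$. For a separable sum of
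restrictions, a tuple of anchors is an anchor with the smallest of the moduli:
$\pi$ is then a sum of nonnegative terms, and both conditions can be added.
\end{remark}

The next theorem is the basis of our results on rank constraints. It holds on the
whole graph, at any distance from the solution.

\begin{theorem}[Anchors of the rank constraint]\label{thm:anchor}
Let $(\bar Z,\bar S)$ be complementary with $\dim\ker\bar S\le r$. Let $\bar\rho$ be
given by \eqref{threshold}, let $0<\rho<\bar\rho$, and put $\eta:=1-\rho/\bar\rho$.
\begin{enumerate}[label=(\roman*)]
\item\label{anc1} Every $\rho$--admissible pair $(Z,S)$ satisfies
$\ip{\bar S}{Z}+\ip{S}{\bar Z}\ge\eta\ip{\bar S}{Z}$.
\item\label{anc2} If $(Z',S')$ is $\rho$--admissible and $\ip{\bar S}{Z'}=0$, then
there is $L'\ge0$ such that every $\rho$--admissible pair $(Z,S)$ satisfies
$\ip{S'}{Z}+\ip{S}{Z'}\ge-L'\ip{\bar S}{Z}$.
\end{enumerate}
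Consequently, $(\bar Z,-\bar S)$ is an anchor of $\partial^\rho\iota_{\K_r}$ with
modulus $\eta$.
\end{theorem}
\begin{proof}
\ref{anc1} The case $\bar Z=0$ is trivial, so let $p=\rank\bar Z\ge1$. We claim that
\begin{equation}\label{KyFan}
\bar\rho\,\ip{\bar Z}{I-P}\le\ip{\bar S}{P}
\quad\text{for every projector $P$ of rank $r$, with equality for some $P$.}
\end{equation}
Since $\bar Z\bar S=0$, we have $p\le r$, and in a suitable orthonormal basis
\[
\bar Z=\operatorname{Diag}(\zeta_1,\dots,\zeta_p,0,\dots,0),\qquad
\bar S=\operatorname{Diag}(s_1,\dots,s_n),\qquad s_1=\dots=s_p=0.
\]
The inequality in \eqref{KyFan} reads
$\ip{\bar\rho\bar Z+\bar S}{P}\ge\bar\rho\tr\bar Z$. The diagonal entries of $P$ lie
in $[0,1]$ and sum to $r$, so the left side is minimized by the coordinate
projector onto some index set $J$ of size $r$. Suppose that $J$ omits exactly $j$
of the indices $1,\dots,p$. Then $0\le j\le\min\{p,n-r\}$, and $J$ contains $r-p+j$
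indices larger than $p$. Hence
\[
\ip{\bar Z}{I-P}\le\zeta_1+\dots+\zeta_j,\qquad
\ip{\bar S}{P}\ge s_1+\dots+s_{r+j},
\]
and both are equalities for $J=\{j+1,\dots,r+j\}$. The claim now follows from
\eqref{threshold}.

With $t$ and $P$ from \eqref{admissible}, we conclude that
\[
-\ip{S}{\bar Z}\le\rho t\ip{I-P}{\bar Z}\le\frac{\rho}{\bar\rho}\ip{\bar S}{tP}
\le\frac{\rho}{\bar\rho}\ip{\bar S}{Z}.
\]

\ref{anc2} Let $Q$ be the projector onto $\ker\bar S$ and let $s_+$ be the smallest
positive eigenvalue of $\bar S$, so that $I-Q\preceq\bar S/s_+$. Since
$\ran Z'\subseteq\ran Q$, Proposition~\ref{prop:admissible}\ref{adm2} gives
\[
\ip{S}{Z'}\ge-\rho\|Z'\|_{\op}\ip{\bar S}{Z}/s_+.
\]
Let $t'$ and $P'$ belong to $(Z',S')$ as in \eqref{admissible}. If $t'=0$, then
$\ip{S'}{Z}\ge0$. If $t'>0$, then $\ran P'\subseteq\ran Z'\subseteq\ran Q$, and
comparing ranks gives $P'=Q$. In both cases
$\ip{S'}{Z}\ge-\rho t'\ip{\bar S}{Z}/s_+$. So we may take
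$L'=\rho(\|Z'\|_{\op}+t')/s_+$.

Finally, let $(z,\lambda)=(Z,-S)$ and $(z',\lambda')=(Z',-S')$, where $Z\succeq0$
and $\ip{Z}{S}=\ip{Z'}{S'}=0$. Then
\begin{equation}\label{pairing}
\ip{\lambda-\lambda'}{z-z'}=\ip{S'}{Z}+\ip{S}{Z'},\qquad
g(z)-g(\bar z)-\ip{\bar\lambda}{z-\bar z}=\ip{\bar S}{Z}.
\end{equation}
By Proposition~\ref{prop:admissible}\ref{adm1}, item~\ref{anc1} gives \ref{A1}. In
particular, $\pi(z',\lambda')=0$ forces $\ip{\bar S}{Z'}=0$ on the graph. Items
\ref{anc1} and \ref{anc2} then give \ref{A2} with $L=L'/\eta$.
\end{proof}

The same theorem covers truncated singular value thresholding. We write
$\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|\cdot\|_*$ for their sum.

\begin{corollary}[Nuclear norm]\label{cor:nuclear}
Let $\H=\R^{n_1\times n_2}$, $1\le r<\min\{n_1,n_2\}$ and $\theta>0$. Let
$g=\theta\|\cdot\|_*$ and $h=g+\iota_{\{\rank\le r\}}$. If
$\bar\lambda\in\partial g(\bar z)$ and
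\[
\rho\,\sigma_1(\bar z)<\theta-\sigma_{r+1}(\bar\lambda),
\]
then $(\bar z,\bar\lambda)$ is an anchor of $\partial^\rho h$.
\end{corollary}
\begin{proof}
Lift $z$ and $\lambda$ to $\Sym^{n_1+n_2}$ by
\[
Z:=\frac12\begin{bmatrix}(zz^\top)^{1/2}&z\\z^\top&(z^\top z)^{1/2}\end{bmatrix},
\qquad
S:=\begin{bmatrix}\theta I&-\lambda\\-\lambda^\top&\theta I\end{bmatrix}.
\]
Then $Z\succeq0$, its nonzero eigenvalues are the nonzero singular values of $z$,
and $\ip{S}{Z}=g(z)-\ip{\lambda}{z}$ for all $z$ and $\lambda$. The inclusion
$\bar\lambda\in\partial g(\bar z)$ means that $\|\bar\lambda\|_{\op}\le\theta$ and
$\ip{\bar\lambda}{\bar z}=g(\bar z)$. So $(\bar Z,\bar S)$ is complementary, and
\eqref{pairing} holds for all pairs whose lifts satisfy
$\ip{Z}{S}=\ip{Z'}{S'}=0$. Moreover
$s_{r+1}=\theta-\sigma_{r+1}(\bar\lambda)>0$, and $\rho<\bar\rho$ by
\eqref{threshold}.

By Theorem~\ref{thm:anchor}, it remains to show that each
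$(z,\lambda)\in\gra\partial^\rho h$ lifts to a $\rho$--admissible pair. By von
Neumann's trace inequality and its equality case, the analogue of Fan's inequality
for singular values \cite{Lewis}, there is an ordered singular value decomposition
with
\[
z+\rho^{-1}\lambda=\sum_iw_iu_iv_i^\top,\qquad
z=\sum_{i\le r}(w_i-\theta/\rho)_+u_iv_i^\top.
\]
Put $q_i=(u_i,v_i)/\sqrt2$, $P=\sum_{i\le r}q_iq_i^\top$ and
$t=(w_r-\theta/\rho)_+$. Then $Z=\sum_{i\le r}(w_i-\theta/\rho)_+q_iq_i^\top$. Each
$q_i$ is an eigenvector of $S$, with eigenvalue $(\theta-\rho w_i)_+$ for $i\le r$
and $\theta-\rho w_i\ge-\rho t$ for $i>r$. The remaining eigenvalues of $S$ are at
least $\theta$. Hence \eqref{admissible} holds.
\end{proof}

\subsection{Global convergence of AMA}

AMA replaces \eqref{ADMMx} with $x^{k+1}\in\argmin_xf(x)+\ip{\lambda^k}{Ax}$. Given
an anchor, it converges on Tseng's full range of steps.

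\begin{theorem}\label{thm:AMA}
Let $f-\frac\alpha2\|A\cdot\|^2$ be convex and let $0<\rho<2\alpha$. Let
$(\bar x,\bar z,\bar\lambda)$ be a KKT triple such that $(\bar z,\bar\lambda)$ is an
anchor of $\partial^\rho h$. Then every AMA sequence satisfies $Ax^k\to\bar z$ and
$z^k\to\bar z$.
\end{theorem}
\begin{proof}
Put $a=Ax^{k+1}-\bar z$. Since $-A^*\lambda^k\in\partial f(x^{k+1})$, the assumption
on $f$ gives $\ip{\lambda^k-\bar\lambda}{a}\le-\alpha\|a\|^2$. Using
$\pi(z^{k+1},\lambda^{k+1})\ge0$ and \eqref{ADMMl},
\[
\|\lambda^{k+1}-\bar\lambda\|^2+\rho^2\|z^{k+1}-\bar z\|^2
\le\|\lambda^k-\bar\lambda+\rho a\|^2
\le\|\lambda^k-\bar\lambda\|^2-\rho(2\alpha-\rho)\|a\|^2.
\]
Summing over $k$ shows that both errors are square summable.
\end{proof}

\subsection{Global convergence of ADMM}

For ADMM we need no smoothness or strong convexity of $f$, and the solution need
not be unique.

\begin{proposition}\label{prop:ADMM}
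Let $(\bar x,\bar z,\bar\lambda)$ be a KKT triple such that $(\bar z,\bar\lambda)$
is an anchor of $\partial^\rho h$ with modulus $\eta$. Then every ADMM sequence has
the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{conv1} The sequence $(z^k,\lambda^k)$ converges, $Ax^k-z^k\to0$, and
$f(x^k)+h(z^k)\to p^\star$. Every cluster point of $(x^k,z^k)$ is a global
minimizer of \eqref{P} and of its relaxation. If $A$ is injective, then $(x^k)$
converges.
\item\label{conv2} Let $R^2:=\|\lambda^0-\bar\lambda\|^2+\rho^2\|z^0-\bar z\|^2$.
Then $\sum_{k\ge0}\|Ax^{k+1}-z^k\|^2\le R^2/\rho^2$, and the averages
$(\hat x^K,\hat z^K):=\frac1K\sum_{k=1}^K(x^k,z^k)$ satisfy
\[
\|A\hat x^K-\hat z^K\|\le\frac{2R}{\rho K},\qquad
|f(\hat x^K)+g(\hat z^K)-p^\star|
\le\frac1{\rho K}\Big(\frac{R^2}{2\eta}+2R\|\bar\lambda\|\Big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For $k\ge1$ put $\pi_k:=\pi(z^k,\lambda^k)$ and
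$\chi_k:=\ip{\bar\lambda-\mu^k}{Ax^k-\bar z}$. By \eqref{inclusions} and the
subgradient inequalities for $f$ at $x^k$ and at $\bar x$,
\begin{equation}\label{chi}
\chi_k\ge f(x^k)-f(\bar x)+\ip{\bar\lambda}{Ax^k-\bar z}\ge0.
\end{equation}
The function $G(x,z):=f(x)+g(z)+\ip{\bar\lambda}{Ax-z}-p^\star$ is convex and
nonnegative. By \eqref{chi} and \ref{A1}, $\eta G(x^k,z^k)\le\pi_k+\chi_k$. Summing
\eqref{energy} with $(z',\lambda')=(\bar z,\bar\lambda)$ gives, for every $K$,
\begin{equation}\label{summed}
V_K+\rho^2\sum_{k=0}^{K-1}e_k^2+2\rho\sum_{k=1}^K(\pi_k+\chi_k)=R^2.
\end{equation}

\ref{conv2} The first bound is immediate from \eqref{summed}, as is
$\|\lambda^K-\lambda^0\|\le2R$. The second follows because
$A\hat x^K-\hat z^K=(\lambda^K-\lambda^0)/(\rho K)$. Convexity gives
$0\le G(\hat x^K,\hat z^K)\le R^2/(2\rho\eta K)$, and the third bound follows.

\ref{conv1} By \eqref{summed}, $(z^k,\lambda^k)$ is bounded, $e_k\to0$ and
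$\sum_k\pi_k<\infty$. Let $(z^{k_j},\lambda^{k_j})\to(z',\lambda')$. Then
$(z',\lambda')\in\gra\partial^\rho h$ and $\pi(z',\lambda')=0$. Since $e_k\to0$, we
also have $(Ax^{k_j+1},\mu^{k_j+1})\to(z',\lambda')$. Monotonicity of $\partial f$
gives $\ip{\mu^{k_j+1}-\mu^k}{Ax^k-Ax^{k_j+1}}\ge0$. Letting $j\to\infty$,
\begin{equation}\label{limitmono}
\ip{\lambda'-\mu^k}{Ax^k-z'}\ge0\qquad(k\ge1).
\end{equation}
Let $V'_k$ be the energy of Lemma~\ref{lem:energy} for this cluster point. By
\eqref{energy}, \eqref{limitmono} and \ref{A2}, we have
$V'_{k+1}\le V'_k+2\rho L\pi_{k+1}$. Therefore
\[
\limsup_{k\to\infty}V'_k\le V'_{k_j}+2\rho L\sum_{k>k_j}\pi_k,
\]
and the right side tends to zero as $j\to\infty$. Thus
$(z^k,\lambda^k)\to(z',\lambda')$, and $Ax^k-z^k\to0$ by \eqref{ADMMl}. Since
$G(x^k,z^k)\to0$ and $h(z^k)=g(z^k)$ for $k\ge1$, the objective values tend to
$p^\star$. By lower semicontinuity, a cluster point of $(x^k,z^k)$ is feasible for
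\eqref{P} with value at most $p^\star$. It solves both problems because $h\ge g$.
The last assertion follows from $Ax^k\to z'$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Global convergence of rank--$r$ ADMM]\label{thm:main}
Let $(\bar Z,\bar S)$ be complementary with $\dim\ker\bar S\le r$, and let
$\bar\rho$ be given by \eqref{threshold}.
\begin{enumerate}[label=(\roman*)]
\item\label{main1} Suppose that \eqref{R} has a KKT triple
$(\bar x,\bar Z,-\bar S)$ and that $0<\rho<\bar\rho$. Then every rank--$r$ ADMM
sequence satisfies the conclusions of Proposition~\ref{prop:ADMM} with
$\eta=1-\rho/\bar\rho$. In particular, if $A$ is injective, then $(x^k)$ converges
to a solution $x$ of \eqref{R} with $\rank Ax\le r$.
\item\label{main2} If $\bar\rho<\infty$, then there is an SDP of the form
\eqref{R}, with $A=I$, unique solution $\bar Z$ and KKT triple
$(\bar Z,\bar Z,-\bar S)$, on which rank--$r$ ADMM has a feasible but suboptimal
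fixed point for every $\rho\ge\bar\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item~\ref{main1} follows from Theorem~\ref{thm:anchor} and
Proposition~\ref{prop:ADMM}.

For \ref{main2}, let $j$ attain the minimum in \eqref{threshold}, and let $P$ be
the coordinate projector for $J=\{j+1,\dots,r+j\}$ in the proof of \eqref{KyFan}.
Then $\bar\rho\ip{\bar Z}{I-P}=\ip{\bar S}{P}>0$. With $S:=-\bar\rho(I-P)$, this
equality says that $\ip{S-\bar S}{P-\bar Z}=0$. Let $\ell$ be the line through
$\bar Z$ and $P$, and put $f:=\ip{\bar S}{\cdot}+\iota_\ell$. At every point of
$\ell$, the subdifferential of $f$ is $\bar S+\{P-\bar Z\}^\perp$, which contains
both $\bar S$ and $S$. So $(\bar Z,\bar Z,-\bar S)$ is a KKT triple. The solution is
unique because $f$ is affine and nonconstant on $\ell$.

Now let $(z^k,\lambda^k)=(P,-S)$. Since $S\in\partial f(P)$, update \eqref{ADMMx}
gives $x^{k+1}=P$. The matrix to be projected in \eqref{ADMMz} is
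$P+(\bar\rho/\rho)(I-P)$. By \eqref{projection}, $P$ is a projection of it when
$\rho\ge\bar\rho$, and the only one when $\rho>\bar\rho$. Hence $(P,-S)$ is a fixed
point, and $f(P)>0=p^\star$.
\end{proof}

\begin{remark}
If $r=\dim\ker\bar S$, then $\bar\rho=s_{r+1}/\zeta_1$. In general
$\bar\rho\ge(s_1+\dots+s_{r+1})/\tr\bar Z$, so extra eigenpairs permit larger
penalties. When there are several KKT triples, any of them may be used.
\end{remark}

We next write the method out for an SDP in standard form,
\begin{equation}\label{SDP}
\minimize_{Z\in\Sym^n}\quad\ip{C}{Z}\quad\subjectto\quad\cA Z=b\in\R^m,\quad Z\succeq0.
\end{equation}

\begin{corollary}\label{cor:SDP}
Suppose that $\cA\bar Z=b$ and $\bar S=C-\cA^*\bar y$, where $(\bar Z,\bar S)$ is
complementary and $\dim\ker\bar S\le r$. Let $M\succeq\cA\cA^*$ be positive definite
and let $0<\rho<\bar\rho$. For any $y^0$, $Z^0$ and $Z^{-1}$, the matrices $Z^k$
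generated by
\begin{subequations}\label{lowrank}
\begin{align}
y^{k+1}&=y^k+\rho M^{-1}\big(b-\cA(2Z^k-Z^{k-1})\big),\label{lowranky}\\
Z^{k+1}&\in\Pi_r\big(Z^k-\rho^{-1}(C-\cA^*y^{k+1})\big)\label{lowrankZ}
\end{align}
\end{subequations}
converge to a solution of \eqref{SDP}.
\end{corollary}
\begin{proof}
We use the embedding of O'Connor and Vandenberghe \cite{OV}. On
$\H=\Sym^n\times\R^m$, put $\mathcal B(Z,u):=\cA Z+(M-\cA\cA^*)^{1/2}u$ and
$c:=(C,0)$, so that $\mathcal B\mathcal B^*=M$. Take $A=I$,
$f=\ip{c}{\cdot}+\iota_{\{\mathcal B\,\cdot\,=b\}}$,
$h=\iota_{\K_r\times\{0\}}$ and $g=\iota_{\Sym^n_+\times\{0\}}$. Then
$\bar x=\bar z=(\bar Z,0)$ and $\bar\lambda=\mathcal B^*\bar y-c$ form a KKT triple.
The pair $(\bar z,\bar\lambda)$ is an anchor by Theorem~\ref{thm:anchor} and
Remark~\ref{rem:products}.

Let $z^k=(Z^k,0)$ and $\lambda^k=\mathcal B^*y^k-c-\rho(z^k-z^{k-1})$. The
optimality conditions of \eqref{ADMMx} are $\mathcal Bx^{k+1}=b$ and
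\[
\lambda^k+\rho(x^{k+1}-z^k)=\mathcal B^*y-c\quad\text{for some }y\in\R^m.
\]
Applying $\mathcal B$ shows that $y$ is the vector $y^{k+1}$ of \eqref{lowranky}.
Hence $x^{k+1}+\rho^{-1}\lambda^k=z^k-\rho^{-1}(c-\mathcal B^*y^{k+1})$. So
\eqref{ADMMz} is \eqref{lowrankZ}, and \eqref{ADMMl} reproduces the formula for
$\lambda^{k+1}$. Thus \eqref{lowrank} is an ADMM sequence, and
Proposition~\ref{prop:ADMM} applies.
\end{proof}

\begin{remark}
In factored form, the state of \eqref{lowrank} consists of $O(nr+m)$ numbers. For
$M=\|\cA\|^2I$ no linear system is solved, and \eqref{lowrank} is a low--rank
primal--dual hybrid gradient iteration as in \cite{SGV}, with the rank held fixed.
As an example, suppose that the constraints are $Z_{ii}=1$ and that there is a
strictly complementary solution of rank one. Then $r=1$ suffices, with any
$\rho<s_2/n$.
\end{remark}

\begin{remark}
Vectors can be treated as diagonal matrices, since the $z$--update of a diagonal
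matrix can be chosen diagonal. For instance, let $\bar x$ solve the LASSO problem
with objective $\frac12\|Ux-v\|^2+\theta\|x\|_1$, and let $\gamma$ be the $(r+1)$th
largest modulus of an entry of $U^\top(v-U\bar x)$. Consider ADMM that keeps only
the $r$ entries of largest modulus after soft thresholding. By
Corollary~\ref{cor:nuclear} and Proposition~\ref{prop:ADMM}, it converges to a
LASSO solution from every starting point if $\rho\|\bar x\|_\infty<\theta-\gamma$.
\end{remark}

\subsection{ADMM without dual assumptions}

If strict complementarity fails, the nullity of $\bar S$ exceeds the rank of the
solution. A dual solution may also fail to exist. The rank of the primal solutions
still suffices for any prescribed accuracy. For a real sequence we write
$\mean[a_k]:=\limsup_{K\to\infty}\frac1K\sum_{k=1}^Ka_k$.

\begin{theorem}\label{thm:mean}
Suppose that the solution set $X^\star$ of \eqref{R} is nonempty and bounded, with
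$p^\star$ finite, and that $\rank Ax\le r$ for all $x\in X^\star$. For every
$\varepsilon>0$ there is $\rho_\varepsilon>0$ such that every rank--$r$ ADMM
sequence with $0<\rho<\rho_\varepsilon$ satisfies
\[
\mean\big[\dist(x^{k+1},X^\star)+\|Ax^{k+1}-Z^k\|\big]\le\varepsilon.
\]
\end{theorem}

The bound concerns the errors of the iterates themselves, so it is stronger than a
bound on the error of their average. If the solution $\bar x$ is unique, then the
conclusion forces $A\bar x\in\K_r$, and the rank hypothesis is also necessary.

\begin{proof}
\emph{Step 1: an approximate dual solution.}
Choose $\bar x\in X^\star$ for which $\bar Z:=A\bar x$ has maximal rank, and let $N$
be the projector onto $\ker\bar Z$. For $x\in X^\star$, the midpoint of $x$ and
$\bar x$ is a solution whose image has range $\ran Ax+\ran\bar Z$. By maximality,
$\ran Ax\subseteq\ran\bar Z$, and so $\ip{N}{Ax}=0$.

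Let $\phi:=f+\iota_{\Sym^n_+}\circ A$. The set $\partial\phi^*(0)=X^\star$ is
nonempty and bounded. By \cite[Theorem~23.4]{Rock}, $0$ is interior to
$\dom\phi^*$, and the derivative of $\phi^*$ at $0$ in the direction $A^*N$ is
$\max_{x\in X^\star}\ip{N}{Ax}=0$. Hence
\[
\omega(\beta):=\phi^*(\beta A^*N)-\phi^*(0)+\beta^2
\]
is positive and is $o(\beta)$ as $\beta\downarrow0$. For small $\beta$, the problem
of minimizing $f(x)-\beta\ip{N}{Ax}$ subject to $Ax\succeq0$ has the value
$p^\star-\omega(\beta)+\beta^2$ and the nonempty bounded solution set
$\partial\phi^*(\beta A^*N)$. A closed convex program with a nonempty bounded
solution set has no duality gap \cite[Theorem~30.4]{Rock}. Adding $\beta N$ to a
$\beta^2$--optimal dual matrix, we obtain $S_\beta$ with
\begin{equation}\label{approxdual}
S_\beta\succeq\beta N,\qquad
f(x)-\ip{S_\beta}{Ax}\ge p^\star-\omega(\beta)\quad\forall x\in\H_x.
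\end{equation}

\emph{Step 2: residuals and objective values.}
Put $\zeta:=1+\|\bar Z\|_{\op}$ and $d_k:=\rho\zeta\ip{N}{Z^{k+1}}\ge0$.
Proposition~\ref{prop:admissible}, with $Q=I-N$, and \eqref{inclusions} give
\[
\ip{\lambda^{k+1}}{Z^{k+1}-\bar Z}=\ip{S^{k+1}}{\bar Z}\ge-d_k,\qquad
-\ip{\mu^{k+1}}{Ax^{k+1}-\bar Z}\ge f(x^{k+1})-p^\star.
\]
Insert these in \eqref{energy} with $(z',\lambda')=(\bar Z,-S')$ and sum. For every
$S'\in\Sym^n$, we obtain
\begin{equation}\label{meanineq}
\mean\big[f(x^{k+1})-p^\star+\ip{S'}{Z^{k+1}-Ax^{k+1}}-d_k+\tfrac\rho2e_k^2\big]\le0.
\end{equation}
Take $\beta=2\rho\zeta$ and $S'=S_\beta$, and write $\omega=\omega(2\rho\zeta)$. By
\eqref{approxdual}, the bracket is at least $-\omega+d_k+\frac\rho2e_k^2$. Hence
$\mean[d_k]\le\omega$ and $\mean[e_k^2]\le2\omega/\rho$. Now \eqref{meanineq} with
$S'=0$, together with the Cauchy--Schwarz inequality, gives
\begin{equation}\label{meanbounds}
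\mean[f(x^{k+1})-p^\star]\le\omega,\qquad\mean[e_k]\le\sqrt{2\omega/\rho}.
\end{equation}
Both bounds are independent of the sequence and tend to zero with $\rho$.

\emph{Step 3: distances.}
Let $\delta:=\varepsilon/3$ and
$\phi_\kappa:=f+\kappa\dist(A\,\cdot,\Sym^n_+)$. These lower semicontinuous convex
functions increase pointwise to $\phi$ as $\kappa\to\infty$, so their minima over
any compact set increase to that of $\phi$. We may therefore fix $c>0$ and
$\kappa>0$ such that $\phi_\kappa\ge p^\star+c$ where $\dist(\cdot,X^\star)=\delta$,
and $\phi_\kappa\ge p^\star-c$ where $\dist(\cdot,X^\star)\le\delta$. If
$\dist(x,X^\star)>\delta$, convexity along the segment from $x$ to its projection
onto $X^\star$ gives $\phi_\kappa(x)-p^\star\ge c\dist(x,X^\star)/\delta$. Thus, for
all $x$,
\[
\dist(x,X^\star)\le2\delta+\frac\delta c\big(\phi_\kappa(x)-p^\star\big).
\]
For $k\ge1$ we have $\dist(Ax^{k+1},\Sym^n_+)\le e_k$. By \eqref{meanbounds}, the
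mean in the theorem is at most
\[
2\delta+\frac\delta c\Big(\omega+\kappa\sqrt{2\omega/\rho}\Big)+\sqrt{2\omega/\rho},
\]
which is less than $\varepsilon$ for all small $\rho$.
\end{proof}

\section{A self--tuning low--rank method}\label{sec:adaptive}

The threshold $\bar\rho$ depends on the unknown solution. We avoid it by lowering
the penalty whenever all $r$ retained eigenvalues are positive. Fix any $\rho_0>0$
and $c>0$. Perform step $k$ of rank--$r$ ADMM \eqref{ADMM} with the penalty
$\rho_k$, let $t_{k+1}$ be the $r$th largest eigenvalue of $Z^{k+1}$, and set
\begin{equation}\label{rule}
\rho_{k+1}^{-2}=\rho_k^{-2}+c\,t_{k+1}.
\end{equation}
The form of this rule is borrowed from AdaGrad \cite{DHS}. It uses no eigenvalue
beyond those already computed. We call $S\succeq0$ a \emph{dual solution} of
\eqref{R} if $f(x)-\ip{S}{Ax}\ge p^\star$ for all $x$.

\begin{theorem}\label{thm:adaptive}
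Suppose that \eqref{R} has a KKT triple $(\bar x,\bar Z,-\bar S)$ with
$\dim\ker\bar S<r$. For every starting point and all $\rho_0,c>0$, the following
hold.
\begin{enumerate}[label=(\roman*)]
\item\label{ad1} The penalties decrease to a positive limit $\rho_\infty$.
\item\label{ad2} The conclusions of Proposition~\ref{prop:ADMM}\ref{conv1} hold,
and $S^k=-\lambda^k$ converges to a dual solution.
\item\label{ad3} If the dual solution is unique, then after finitely many steps
the method coincides with ADMM for the convex problem \eqref{R} with a constant
penalty.
\end{enumerate}
\end{theorem}
\begin{proof}
Define $\mu^{k+1}$ using $\rho_k$, and put
$V_k:=\|\lambda^k-\lambda'\|^2+\rho_k^2\|Z^k-z'\|^2$. Lemma~\ref{lem:energy}
concerns a single step, and $\rho_{k+1}\le\rho_k$. Hence, for
$(z',\lambda')=(Z',-S')$ with $(Z',S')$ complementary,
\begin{equation}\label{energy2}
V_{k+1}+\rho_k^2e_k^2+2\rho_k\big(\ip{S'}{Z^{k+1}}+\ip{S^{k+1}}{Z'}\big)
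+2\rho_k\ip{\lambda'-\mu^{k+1}}{Ax^{k+1}-Z'}\le V_k.
\end{equation}
For $(Z',S')=(\bar Z,\bar S)$, the last inner product is the nonnegative number
$\chi_{k+1}$ of \eqref{chi}.

\ref{ad1} Suppose that $\rho_k\to0$. Then $\rho_k\le\bar\rho/2$ for all $k\ge k_0$,
for some $k_0$. Every projector $P$ of rank $r$ has $\ip{\bar S}{P}\ge s_r>0$. So
Theorem~\ref{thm:anchor}\ref{anc1} and \eqref{admissible} give
\[
2\big(\ip{\bar S}{Z^{k+1}}+\ip{S^{k+1}}{\bar Z}\big)\ge\ip{\bar S}{Z^{k+1}}
\ge s_rt_{k+1}\qquad(k\ge k_0).
\]
By \eqref{energy2}, $\sum_k\rho_kt_{k+1}<\infty$. But \eqref{rule} implies
$\rho_{k+1}^{-1}\le\rho_k^{-1}+\frac c2\rho_kt_{k+1}$. So $(\rho_k^{-1})$ is bounded,
a contradiction.

\ref{ad2} By \ref{ad1} and \eqref{rule}, $\sum_kt_k<\infty$. By
\eqref{admissible}, $S^k\succeq-\rho_0t_kI$ for $k\ge1$. Hence the negative parts of
$\ip{S^k}{Z'}$ are summable for every $Z'\succeq0$. Summing \eqref{energy2} at
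$(\bar Z,\bar S)$ shows that $(Z^k,S^k)$ is bounded, that $e_k\to0$, and that
\[
0\le G(x^k,Z^k)\le\chi_k+\ip{\bar S}{Z^k}\to0,
\]
with $G$ as in the proof of Proposition~\ref{prop:ADMM}. Let $(Z',S')$ be a cluster
point of $(Z^k,S^k)$. It is complementary because $t_k\to0$, and \eqref{limitmono}
holds for it by the same argument as before. By \eqref{energy2}, its energy
satisfies
\[
V'_{k+1}\le V'_k+2\rho_0^2t_{k+1}\tr Z'.
\]
The errors are summable and a subsequence of $(V'_k)$ tends to zero, so
$V'_k\to0$. Since $\rho_\infty>0$, this gives $(Z^k,S^k)\to(Z',S')$. The other
assertions of Proposition~\ref{prop:ADMM}\ref{conv1} follow as in its proof.
Finally, \eqref{inclusions} gives
$f(x)+\ip{\mu^k}{Ax}\ge f(x^k)+\ip{\mu^k}{Ax^k}$ for all $x$. In the limit,
$f(x)-\ip{S'}{Ax}\ge p^\star-\ip{S'}{Z'}=p^\star$.

\ref{ad3} Here $S'=\bar S$. The matrix projected in step $k$ is
$Z^{k+1}-S^{k+1}/\rho_k$, which tends to $Z'-\bar S/\rho_\infty$. Since
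$Z'\bar S=0$, the limit has $\rank\bar S>n-r$ negative eigenvalues. For large $k$,
the projected matrix therefore has fewer than $r$ positive eigenvalues. Its
projections onto $\K_r$ and $\Sym^n_+$ then agree, and $t_{k+1}=0$.
\end{proof}

In case~\ref{ad3}, the method inherits the local behavior of convex ADMM. See
\cite{KJY} for linear rates on SDPs under strict complementarity.

\section{PBBS for cardinality--regularized regression}\label{sec:PBBS}

We turn to the nonconvex problem on which PBBS was tested in \cite{CDL}:
\begin{equation}\label{l0}
\minimize_{x\in\R^n}\quad f(x)+\theta\|x\|_0+\frac\rho2\|x\|^2.
\end{equation}
Here $\theta,\rho>0$. In \cite{CDL}, $f$ is a least squares loss; we allow any
$f\in\Gamma_0(\R^n)$. The convex envelope of $\theta\|\cdot\|_0$ is zero, and $\rho$
is part of the problem, so a different argument is needed. PBBS reads
\begin{subequations}\label{PBBS}
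\begin{align}
x^{k+1}&=\argmin_x\ f(x)+\tfrac\rho2\|x+\rho^{-1}\lambda^k\|^2,
&\mu^{k+1}&=\lambda^k+\rho x^{k+1},\\
z^{k+1}&\in\argmin_z\ \theta\|z\|_0+\tfrac\rho2\|z-\rho^{-1}\mu^{k+1}\|^2,
&\lambda^{k+1}&=\mu^{k+1}-\rho z^{k+1}.
\end{align}
\end{subequations}
The pairs $(\mu^k,\lambda^k)$ form the dual backward--backward sequence, and
$-\mu^k\in\partial f(x^k)$. Put $\tau:=\sqrt{2\theta\rho}$. At each step $k\ge1$,
coordinate $i$ is in one of two states:
\[
\text{\emph{kept}: }\ |\mu_i^k|\ge\tau,\ \ \rho z_i^k=\mu_i^k,\ \ \lambda_i^k=0;
\qquad
\text{\emph{dropped}: }\ |\mu_i^k|\le\tau,\ \ z_i^k=0,\ \ \lambda_i^k=\mu_i^k.
\]
A \emph{fixed point} is a constant solution $(\bar x,\bar\mu,\bar z,\bar\lambda)$ of
\eqref{PBBS}. It satisfies $\bar x=\bar z$.

\begin{proposition}
At every fixed point of \eqref{PBBS}, $\bar x$ is a global minimizer of \eqref{l0}.
\end{proposition}
\begin{proof}
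The point $\bar x=\bar z$ minimizes both $f+\ip{\bar\mu}{\cdot}$ and
$\theta\|\cdot\|_0+\frac\rho2\|\cdot\|^2-\ip{\bar\mu}{\cdot}$. Hence it minimizes
their sum.
\end{proof}

The fixed point condition is the penalized form of the certificate by which
Pilanci, Wainwright and El~Ghaoui \cite{PWE} recognize an exact Boolean
relaxation. The question is whether PBBS finds such a point.

\subsection{Convergence analysis}

It does so when every $|\bar\mu_i|$ lies outside $[\tau/2,3\tau/2]$. The proof
assigns to each coordinate a storage function in the sense of Willems
\cite{Willems}. On the support of $\bar x$, this function is piecewise linear.

\begin{theorem}[Global convergence of PBBS]\label{thm:PBBS}
Suppose that \eqref{PBBS} has a fixed point such that, for some
$\delta\in(0,\tau/2]$,
\begin{equation}\label{margin}
\big||\bar\mu_i|-\tau\big|\ge\frac\tau2+\delta\qquad(i=1,\dots,n).
\end{equation}
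Then $x^k\to\bar x$ and $z^k\to\bar x$ for every $\lambda^0$. Moreover, there are at
most $9n\tau^2/(8\delta^2)$ pairs $(k,i)$ with $k\ge2$ for which exactly one of
$z_i^k$ and $\bar x_i$ is zero.
\end{theorem}
\begin{proof}
Call such a pair an \emph{error}. Fix $k\ge1$ and $i$, and abbreviate
$\lambda=\lambda_i^k$, $\mu=\mu_i^{k+1}$, $\lambda^+=\lambda_i^{k+1}$ and
$m=\bar\mu_i$. Note that $\lambda,\lambda^+\in[-\tau,\tau]$. Put
\[
w_i:=\rho(\mu-m)(x_i^{k+1}-\bar x_i)=(\mu-m)(\mu-\lambda-\rho\bar x_i).
\]
Monotonicity of $\partial f$ gives $\sum_iw_i\le0$. We construct functions
$\Phi_i:[-\tau,\tau]\to[0,9\tau^2/8]$ such that
\begin{equation}\label{storage}
w_i\ge\Phi_i(\lambda^+)-\Phi_i(\lambda)+
\begin{cases}\delta^2&\text{if $(k+1,i)$ is an error,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\emph{Case $\bar x_i=0$.} Here $|m|\le\tau/2-\delta$. Let
$\Phi_i(s):=\frac12(s-m)^2$. We have
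\[
w_i=(\mu-m)(\mu-\lambda)\ge\tfrac12(\mu-m)^2-\Phi_i(\lambda).
\]
If the coordinate is dropped, then $\lambda^+=\mu$ and \eqref{storage} holds. If it
is kept, then $\lambda^+=0$, and \eqref{storage} follows from
\[
\tfrac12(\mu-m)^2-\Phi_i(0)\ge|\mu|\big(\tfrac12|\mu|-|m|\big)\ge\tau\delta\ge\delta^2.
\]

\emph{Case $\bar x_i\ne0$.} By symmetry we may assume that
$m=\rho\bar x_i\ge3\tau/2+\delta$. Let $\Phi_i(s):=\max\{\tau s/4,-\tau s/2\}$. If
the coordinate is kept, then $\Phi_i(\lambda^+)=0$ and
\[
w_i=(\mu-m)(\mu-m-\lambda)\ge-\lambda^2/4\ge-\Phi_i(\lambda).
\]
If it is dropped, then $\lambda^+=\mu\in[-\tau,\tau]$. Put $u:=m-\mu-\tau/2$, so that
$u\ge\delta+(\tau-\mu)>0$. Then
\[
w_i=\Big(\frac\tau2+u\Big)\Big(\frac\tau2+u+\lambda\Big)
=\frac{\tau^2}4+\frac{\tau\lambda}2+u(\tau+\lambda)+u^2
\ge\frac{\tau^2}4+(\tau-\mu)^2-\Phi_i(\lambda)+\delta^2.
\]
For $\mu\ge0$ we have $\Phi_i(\mu)\le\tau^2/4$, and for $\mu<0$ we have
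$\Phi_i(\mu)\le\tau^2/2\le(\tau-\mu)^2$. This proves \eqref{storage}.

Summing \eqref{storage} over $i$ and over $k\ge1$ bounds the number of errors by
$\delta^{-2}\sum_i\Phi_i(\lambda_i^1)\le9n\tau^2/(8\delta^2)$. After the last error,
$\lambda^{k+1}-\bar\lambda$ and $z^{k+1}-\bar x$ have disjoint supports. Using
monotonicity of $\partial f$ once more,
\[
\|\lambda^{k+1}-\bar\lambda\|^2+\rho^2\|z^{k+1}-\bar x\|^2=\|\mu^{k+1}-\bar\mu\|^2
\le\|\lambda^k-\bar\lambda\|^2-\rho^2\|x^{k+1}-\bar x\|^2.
\]
Hence $\|x^k-\bar x\|$ and $\|z^k-\bar x\|$ are square summable.
\end{proof}

\subsection{Sharpness of the margin}

Neither end of the interval $[\tau/2,3\tau/2]$ can be moved inward, even for least
squares and even if a null set of starting points is discarded.

\begin{proposition}\label{prop:cycles}
Let $\rho=\tau=1$ and $0<\varepsilon<1/2$. For each of the conditions
\[
\text{(a)}\ \ \bar\mu_i>\tfrac32-\varepsilon\ \text{ for all }i,\qquad\qquad
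\text{(b)}\ \ 0<\bar\mu_i<\tfrac12+\varepsilon\ \text{ for all }i,
\]
there is a loss $f(x)=\frac12\|Ux-v\|^2$, with $U$ invertible, such that
\eqref{PBBS} has a fixed point satisfying the condition, while $(z^k)$ fails to
converge for all $\lambda^0$ in a nonempty open set.
\end{proposition}
\begin{proof}
Let $n\ge2$, $\frac1n<\xi<\frac1{n-1}$ and $\frac12<q<1$. Define $a_0=0$ and
$a_{j+1}=qa_j+\xi$. For $q$ close to $1$, we have $a_0<\dots<a_{n-1}<1<a_n$. With
$\one$ the vector of ones, put
\[
T:=qI-\frac{2q-1}{n}\one\one^\top,\qquad
c:=\xi+\frac{2q-1}{n}\sum_{j=0}^{n-1}a_j.
\]
The eigenvalues of $T$ are $q$ and $1-q$, so $H:=T(I-T)^{-1}$ is positive definite.
Take $U=H^{1/2}$ and $v=cH^{-1/2}(H+I)\one$. Then
$x^{k+1}=c\one-(H+I)^{-1}\lambda^k$, and so
\[
\mu^{k+1}=T\lambda^k+c\one.
\]

If $\lambda^k$ is a permutation of $(a_0,\dots,a_{n-1})$, then
$\mu^{k+1}=q\lambda^k+\xi\one$. Each entry $a_j$ thus becomes $a_{j+1}$. Only the
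entry $a_n$ is kept, and it is reset to $a_0$ in $\lambda^{k+1}$. This gives an
orbit of period $n$, on which $z^k$ has a single nonzero entry $a_n$ that visits
every coordinate. On this orbit no $|\mu_i^k|$ equals $1$, and $\|T\|_{\op}=q<1$. By
induction, all nearby orbits keep the same coordinates and approach the periodic
orbit geometrically. On none of them does $(z^k)$ converge.

It remains to exhibit the fixed points. As $q\to1$, we have $c\to\xi(n+1)/2$. For
(a), take $n=2$, then $\xi$ close to $1$, and then $q$ close to $1$, so that
$c>3/2-\varepsilon>1$. Then $\bar\lambda=0$ and $\bar\mu=c\one$ give a fixed point.
For (b), take $n$ large and then $q$ close to $1$, so that
$0<c/q<1/2+\varepsilon$. Then $\bar\lambda=\bar\mu=(c/q)\one$ gives a fixed point.
\end{proof}

\section{Conclusion}

Gabay duality associates a nonmonotone dual iteration with nonconvex ADMM. For rank
constraints, we have shown that the dual operator is monotone relative to a
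solution of the convex relaxation when the penalty is below the sharp threshold
\eqref{threshold}. A strictly complementary SDP can therefore be solved from any
starting point by ADMM whose projected iterates never exceed the rank of the
solution. One further eigenpair lets the method find a suitable penalty by itself.
For PBBS with the $\ell_0$ penalty, fixed points are global minimizers, and half of
the hard threshold is the sharp margin for global convergence.

All of these results concern problems with an exact convex relaxation and assume
exact subproblem solutions. We have not analyzed inexact eigenvalue computations or
tested the methods numerically. It also remains open whether, under the hypotheses
of Theorem~\ref{thm:mean} alone, some penalty schedule makes the whole sequence
converge.

\end{document}
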